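# Vanishing damping for strongly quasiconvex optimization: failure of Nesterov's method and a sharp small-step threshold on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vanishing damping in inertial methods with implicit Hessian-driven damping, for $\gamma$-strongly quasiconvex functions with $L$-Lipschitz gradient. The dynamical system converges exponentially for every positive Hessian coefficient, but its explicit discretization can fail at arbitrarily small step sizes $s$. Let the momentum and extrapolation coefficients satisfy a mild positivity condition and tend to $\alpha\le1$ and $\beta\ge0$, where $(\alpha,\beta)\ne(1,0)$. As $s\to0$ with $(1-\alpha)/s$ and $\beta$ bounded, the boundary between guaranteed linear convergence and possible cycling is
$$\frac{1-\alpha}{s}+\beta\gamma=\frac{L^2-\gamma^2}{4L}$$
for functions of one variable, and for centrally symmetric functions in any dimension. For other functions we prove the convergence half with $\gamma/2$ in place of $\gamma$. In particular, if $L/\gamma>2+\sqrt5$, then for every sufficiently small $s$ there is a $C^\infty$ function of one variable in this class on which Nesterov's method, started at rest from a suitable point, does not converge. The constant $2+\sqrt5$ in this statement cannot be lowered.

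## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a differentiable function with $L$-Lipschitz gradient. We are concerned with inertial methods for the problem
$$\min_{x\in\mathbb R^n}f(x).\tag{1}$$

For convex $f$, Su et al. [15] related Nesterov's method [13] to a second-order equation whose viscous damping vanishes like $1/t$. Alecsa et al. [1] added implicit Hessian-driven damping. A basic instance of their system is
$$\ddot x(t)+\frac{\alpha_0}{t}\dot x(t)+\nabla f\big(x(t)+\beta_0\dot x(t)\big)=0.\tag{2}$$
Explicit discretization with time step $\sqrt s$ gives an inertial accelerated algorithm of the form
$$z_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=x_k+\alpha_k(x_k-x_{k-1})-s\nabla f(z_k),\qquad k\ge1.\tag{IAA}$$
Vanishing damping corresponds to $\alpha_k\to1$. By *Nesterov's method* we mean the case $\alpha_k=\beta_k\to1$, for instance $\alpha_k=\beta_k=\frac{k-1}{k+2}$. With these classical coefficients and $s<1/L$, it converges linearly on every strongly convex function, whatever the condition number [11].

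Strongly quasiconvex functions form a nonconvex class that retains a unique minimizer and quadratic growth. For this class, Lara et al. [9] analyzed the Heavy Ball system and Hadjisavvas et al. [5] treated explicit Hessian-driven damping. Gao, Sun and He [3] then considered implicit Hessian-driven damping with constant coefficients. They proved linear convergence of (IAA) for $s=1/L$, momentum below $\frac12$, and a range of smaller extrapolation coefficients. They closed by asking whether vanishing damping can be used for such problems. For the related quasar-convex classes, the accelerated guarantees in [7] and [6] rely on a line search and on a lower curvature bound, respectively.

On the other hand, cycles are a known obstruction to momentum methods on strongly convex functions. They were constructed for the Heavy Ball method in [10, 4], and in dimension one by Fotopoulos et al. [2] and Liu et al. [12]. Closest to our setting, Pasechnyuk-Vilensky and Takáč [14] studied (IAA) with constant coefficients on strongly convex functions and identified $\frac12$ as the critical extrapolation in the accelerated regime. Nesterov's method lies on the convergent side of that barrier, and by [11] no strongly convex example can defeat it.

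Motivated by the question in [3], we determine how much damping (IAA) needs when strong convexity is replaced by strong quasiconvexity with modulus $\gamma$. For $\alpha_k\to\alpha\le1$ and $\beta_k\to\beta\ge0$, the relevant quantity is
$$\mathcal D_\mu:=\frac{1-\alpha}{s}+\beta\mu-\frac{L^2-\mu^2}{4L}.\tag{3}$$
Our contributions are the following.

1. The system (2) converges exponentially for every $\beta_0>0$ (Theorem 3.1).
2. For small $s$, with $(1-\alpha)/s$ and $\beta$ bounded, (IAA) converges linearly if $\mathcal D_\gamma$ is positive and bounded away from zero, provided $n=1$ or $f$ is centrally symmetric. For arbitrary $f$ the same holds with $\mathcal D_{\gamma/2}$ (Theorem 4.1).
3. If $\mathcal D_\gamma$ is negative and bounded away from zero, then for each small $s$ there is a smooth even function on the line with an attracting cycle and a nonconvergent run started at rest. This requires the mild condition (H) on the coefficients, stated in Section 4 (Theorem 4.2).
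4. Consequently, the small-step critical condition number of Nesterov's method on the line is $2+\sqrt5$ (Corollary 4.1). At the step size $s=1/L$ of [3], the method fails for $L/\gamma=47$ (Example 5.1).

Section 2 collects preliminary facts. Section 3 deals with continuous time, and Section 4 proves both sides of the threshold. Section 5 gives an example that can be checked by hand.

## 2 Preliminaries

A function $f$ is $\gamma$-strongly quasiconvex if, for all $x,y$ and $t\in[0,1]$,
$$f(ty+(1-t)x)\le\max\{f(x),f(y)\}-t(1-t)\frac\gamma2\|x-y\|^2 .$$
For $0<\gamma<L$, let $\mathcal Q^n_{\gamma,L}$ be the class of such functions on $\mathbb R^n$ with $L$-Lipschitz gradient. Each has a unique minimizer [8, Corollary 3]. We translate it to $0$ and assume $f(0)=0$. We call $f$ *symmetric* if $f(-x)=f(x)$, and we put
$$\mu:=\begin{cases}\gamma,&\text{if }n=1\text{ or }f\text{ is symmetric},\\ \gamma/2,&\text{otherwise.}\end{cases}\tag{4}$$

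**Lemma 2.1** ([17]; see also [3, Lemma 2.2]). A differentiable $f$ is $\gamma$-strongly quasiconvex if and only if
$$f(x)\le f(y)\ \Longrightarrow\ \langle\nabla f(y),y-x\rangle\ge\frac\gamma2\|y-x\|^2 .\tag{5}$$

Taking $x=0$ in (5) and integrating along rays gives, for $f\in\mathcal Q^n_{\gamma,L}$,
$$\frac\gamma2\|y\|\le\|\nabla f(y)\|\le L\|y\|,\qquad \frac\gamma4\|y\|^2\le f(y)\le\frac L2\|y\|^2 .\tag{6}$$

The next lemma is a linearized form of the interpolation inequality for smooth functions in [16].

**Lemma 2.2.** Let $\nabla f$ be $L$-Lipschitz, and let $p,q\ge0$ with $p+q=1$. Then
$$f(y)-f(x)\le\langle p\nabla f(x)+q\nabla f(y),y-x\rangle+\frac L2(p^2+q^2)\|y-x\|^2 .$$

*Proof.* Put $w=x+p(y-x)$ and add the inequalities
$$f(w)-f(x)\le p\langle\nabla f(x),y-x\rangle+\tfrac L2p^2\|y-x\|^2,$$
$$f(y)-f(w)\le q\langle\nabla f(y),y-x\rangle+\tfrac L2q^2\|y-x\|^2 .\qquad\square$$

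The following argument is that of [5, Example 9].

**Lemma 2.3.** Let $g\in C^\infty(\mathbb R)$ be odd and linear near $0$, with $|g'|\le L$ and $g(z)\ge\gamma z$ for $z\ge0$. Then, for every $n$, the function $f(x)=\int_0^{\|x\|}g$ is $C^\infty$ and belongs to $\mathcal Q^n_{\gamma,L}$.

*Proof.* The function is quadratic near $0$, hence smooth. Each eigenvalue of its Hessian equals $g'(\|x\|)$ or $g(\|x\|)/\|x\|$, and so lies in $[-L,L]$. Write $f(x)=\frac\gamma2\|x\|^2+\psi(\|x\|)$ with $\psi$ nondecreasing. If $\|x\|\le\|y\|$, then
$$f(ty+(1-t)x)\le\frac\gamma2\big(\|y\|^2-t(1-t)\|x-y\|^2\big)+\psi(\|y\|),$$
which is the required inequality. $\square$

## 3 The continuous-time dynamics

We first show, by a routine Lyapunov argument, that the system (2) has no threshold.

**Theorem 3.1.** Let $f\in\mathcal Q^n_{\gamma,L}$, $\alpha_0\ge0$ and $\beta_0>0$. There is $c>0$ such that every solution of (2) on $[t_0,+\infty)$, $t_0>0$, satisfies $\|x(t)\|+\|\dot x(t)\|=\mathcal O(e^{-ct})$.

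*Proof.* Put $v=\dot x$, $z=x+\beta_0v$ and $g=\nabla f(z)$, and consider
$$\mathcal E=f(z)+\tfrac12\|v\|^2-\delta\langle z,v\rangle .$$
By (6), $\mathcal E$ is comparable to $\|z\|^2+\|v\|^2$ when $\delta>0$ is small. Since $\dot v=-g-\alpha_0v/t$ and $\dot z=v+\beta_0\dot v$,
$$\begin{aligned}\dot{\mathcal E}&=-\beta_0\|g\|^2-\delta\|v\|^2+\delta\beta_0\langle g,v\rangle+\delta\langle g,z\rangle+\mathcal O(\mathcal E/t)\\&\le-\Big(\beta_0-\frac{\delta\beta_0^2}2-\frac{2\delta}\gamma\Big)\|g\|^2-\frac\delta2\|v\|^2+\mathcal O(\mathcal E/t).\end{aligned}$$
For small $\delta$, (6) gives $\dot{\mathcal E}\le-2c\,\mathcal E$ for some $c>0$ and all large $t$. $\square$

When $s$ is small, (IAA) follows the undamped equation over many oscillations. We therefore need the following virial inequality.

**Lemma 3.1.** Let $f\in\mathcal Q^n_{\gamma,L}$ and let $\mu$ be given by (4). Let $u$ solve $\ddot u+\nabla f(u)=0$, with constant energy $E=f(u)+\frac12\|\dot u\|^2$. Then, for every $T>0$,
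$$\int_0^T\big(\mu\|\dot u\|^2-\|\nabla f(u)\|^2\big)\,dt\le9\sqrt\gamma\,E .$$

*Proof.* By (6), $\|u\|\le2\sqrt{E/\gamma}$ and $\|\dot u\|\le\sqrt{2E}$. It suffices to find $W(t)$ with
$$|W|\le3\sqrt{2/\gamma}\,E,\qquad\dot W\ge\|\dot u\|^2-\mu^{-1}\|\nabla f(u)\|^2.\tag{7}$$

Suppose $n\ge2$. Then $\|\nabla f(y)\|\ge\mu\|y\|$. This follows from (6) in general, and from (5) with $x=-y$ when $f$ is symmetric. Hence $W=\langle u,\dot u\rangle$ satisfies (7).

Suppose $n=1$. Then $f$ is coercive and strictly monotone on each half-line. The midpoint $m(e)$ of the interval $\{f\le e\}$ is therefore continuous in $e\ge0$, and $|m(e)|\le\sqrt{e/\gamma}$ by (6). Define
$$W=u\dot u-\int_0^{\dot u}m\big(E-\tfrac12w^2\big)\,dw .$$
The bound on $|W|$ holds, and conservation of energy gives
$$\dot W=\dot u^2-f'(u)\big(u-m(f(u))\big).$$
Apply (5) to the two endpoints $y=u$ and $x=2m(f(u))-u$ of the interval $\{f\le f(u)\}$. This gives $|f'(u)|\ge\gamma|u-m(f(u))|$, and (7) follows. $\square$

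**Remark 3.1.** On the line, the pointwise bound $|f'(x)|\ge\gamma|x|$ can fail. For example, (5) holds when $f'(x)=\frac34\gamma x$ for $x\ge0$ and $f'(x)=4\gamma x$ for $x\le0$. Lemma 3.1 recovers the full modulus $\gamma$ on average, which is what makes the threshold below exact.

## 4 The inertial accelerated algorithm

We begin with the convergence side.

**Theorem 4.1.** Let $0<\gamma<L$ and $\varepsilon,\Lambda>0$. There are $s_0,c>0$, depending only on these four numbers, with the following property. Let $f\in\mathcal Q^n_{\gamma,L}$, let $\mu$ be given by (4), and let $0<s\le s_0$. Suppose that
$$\alpha_k\to\alpha\in[1-\Lambda s,1],\qquad\beta_k\to\beta\in[0,\Lambda],\qquad\mathcal D_\mu\ge\varepsilon .$$
Then every sequence generated by (IAA) satisfies $f(x_k)+\|x_k\|^2=\mathcal O(e^{-csk})$ as $k\to+\infty$.

*Proof.* Put $h=\sqrt s\le1$, $a=(1-\alpha)/s$, and
$$v_k=\frac{x_k-x_{k-1}}h,\qquad g_k=\nabla f(z_k),\qquad r_k^2=\|z_k\|^2+\|v_k\|^2.$$
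We consider only indices beyond which $|\alpha_k-\alpha|\le h^3$ and $|\beta_k-\beta|\le h^2$. Implied constants in this proof depend only on $\gamma,L,\Lambda$. From (IAA),
$$\begin{aligned}v_{k+1}&=v_k-hg_k-ah^2v_k+\mathcal O(h^3r_k),\\ z_{k+1}-z_k&=hv_{k+1}-\beta h^2g_k+\mathcal O(h^3r_k)\\&=hv_k-(1+\beta)h^2g_k+\mathcal O(h^3r_k).\end{aligned}\tag{8}$$
In particular, $g_{k+1}=g_k+\mathcal O(hr_k)$.

Let $p=\frac12+\frac\mu{2L}$ and $q=1-p$, and introduce the energy sequence
$$\mathcal E_k=f(z_k)+\tfrac12\|v_k\|^2-qh\langle g_k,v_k\rangle .$$
Lemma 2.2 and (8) give
$$\begin{aligned}f(z_{k+1})-f(z_k)\le{}&ph\langle g_k,v_k\rangle+qh\langle g_{k+1},v_{k+1}\rangle-(p+\beta)h^2\|g_k\|^2\\&+\frac{L^2+\mu^2}{4L}h^2\|v_k\|^2+\mathcal O(h^3r_k^2).\end{aligned}$$
Moreover,
$$\tfrac12\|v_{k+1}\|^2-\tfrac12\|v_k\|^2=-h\langle g_k,v_k\rangle+\tfrac12h^2\|g_k\|^2-ah^2\|v_k\|^2+\mathcal O(h^3r_k^2).$$
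The terms of order $h$ cancel in $\mathcal E_{k+1}-\mathcal E_k$, and we obtain
$$\mathcal E_{k+1}-\mathcal E_k\le h^2\big(A\|v_k\|^2-B\|g_k\|^2\big)+\mathcal O(h^3r_k^2),\tag{9}$$
where
$$A=\frac{L^2+\mu^2}{4L}-a,\qquad B=\beta+\frac\mu{2L},\qquad \mu B-A=\mathcal D_\mu\ge\varepsilon .$$

Since $A$ may be positive, we sum (9) over a long window. Fix $T\ge1$, put $K=\lceil T/h\rceil$, and let $u$ solve $\ddot u+\nabla f(u)=0$ with $(u,\dot u)(0)=(z_k,v_k)$. By (8), the sequence $(z_{k+j},v_{k+j})$ obeys the Euler scheme for this globally Lipschitz equation, with local errors $\mathcal O(h^2r_{k+j})$. The discrete Gronwall inequality gives
$$r_{k+j}\le C_Tr_k,\qquad\|(z_{k+j},v_{k+j})-(u,\dot u)(t)\|\le C_Thr_k$$
for $0\le j\le K$ and $|t-jh|\le h$. Here $C_T$ depends only on $T,\gamma,L,\Lambda$. After enlarging $C_T$, it follows that
$$\mathcal E_{k+K}-\mathcal E_k\le h\int_0^T\big(A\|\dot u\|^2-B\|\nabla f(u)\|^2\big)\,dt+C_Th^2r_k^2.\tag{10}$$

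Let $\delta=\min\{\frac\gamma{4L},\frac\varepsilon{1+\gamma}\}$. Then $\delta\le B\le\Lambda+1$ and $A\le\mu(B-\delta)-\delta$. The integrand in (10) is thus at most
$$(B-\delta)\big(\mu\|\dot u\|^2-\|\nabla f(u)\|^2\big)-\delta\big(\|\dot u\|^2+\|\nabla f(u)\|^2\big).$$
Put $E=f(z_k)+\frac12\|v_k\|^2$. By (6), the last bracket is at least $c_1E$, where $c_1=c_1(\gamma,L)>0$. Lemma 3.1 now bounds the integral in (10) by
$$\big(9\sqrt\gamma(\Lambda+1)-c_1\delta T\big)E.$$

Choose $T$ so that this bound is at most $-E$. Since $E$ is comparable to $r_k^2$, we can then choose $s_0$ so small that $C_Thr_k^2\le E/2$ and $E/2\le\mathcal E_k\le2E$. Hence
$$\mathcal E_{k+K}\le(1-h/4)\,\mathcal E_k.$$
As $K\le(T+1)/h$ and $\|x_k\|=\mathcal O(r_k)$, the theorem follows with $c=1/(4(T+1))$. $\square$

We now turn to the other side of the threshold. Fix $s,\alpha,\beta$ and $\gamma<\gamma'<L$. For a real sequence $(\bar x_k)_{k\in\mathbb Z}$ with $\bar x_{k+m}=-\bar x_k$, put
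$$\bar z_k=\bar x_k+\beta(\bar x_k-\bar x_{k-1}),\qquad s\bar g_k=\bar x_k+\alpha(\bar x_k-\bar x_{k-1})-\bar x_{k+1}.\tag{11}$$
We call the sequence an *admissible cycle* if every $\bar z_k$ is nonzero and
$$\gamma<\frac{\bar g_k}{\bar z_k}<\gamma',\qquad|\bar g_j-\bar g_k|<L|\bar z_j-\bar z_k|\quad\text{for }j\not\equiv k\pmod{2m}.\tag{12}$$

As in [2, 12], we start from a sampled cosine whose phase makes the descending and ascending samples interlace. The derivative of $f$ can then take different values on the two families and compensate for the damping. A pure cosine can violate the first condition in (12) near the minimizer. We repair this with an arbitrarily small loss in the second condition.

**Lemma 4.1.** Let $0<\gamma<L$ and $0<\varepsilon<L-\gamma$. There is $s_0>0$ such that an admissible cycle with $\gamma'=\gamma+\varepsilon$ exists whenever $0<s\le s_0$, $\alpha\le1$, $\beta\ge0$ and $\mathcal D_\gamma\le-\varepsilon$.

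*Proof.* Put $a=(1-\alpha)/s$. The hypothesis gives $0\le a\le L/4$ and $0\le\beta\le L/(4\gamma)$. The numbers $\lambda,\phi,\eta,N$ chosen below, and all implied constants, depend only on $\gamma,L,\varepsilon$.

*Step 1: parameters.* Choose $\lambda\in(\gamma,\gamma')$ so close to $\gamma$ that, for all the pairs $(a,\beta)$ under consideration,
$$b:=a+\beta\lambda\le b^*:=\frac{L^2-\lambda^2}{4L}-\frac\varepsilon2 .$$
Put $\phi=\frac{L-\lambda}{4L}$, so that $\frac12-\phi=\frac{L+\lambda}{4L}$. We can fix $\eta\in(0,\phi/4)$ with
$$\frac{(1+\eta)b^*}{\phi-2\eta}<L+\lambda,\qquad\frac{(1+\eta)b^*}{\frac12-\phi-2\eta}<L-\lambda,\tag{13}$$
because both inequalities hold at $\eta=0$.

*Step 2: the correction.* For $N\ge1$ let
$$\Psi(t)=b\,c_N\sin t\,(1-\sin^{2N}t),\qquad c_N=\frac{\pi/2}{\int_0^\pi\sin^2t\,(1-\sin^{2N}t)\,dt}.$$
By the choice of $c_N$, the function $b\sin t-\Psi(t)$ is a combination of $\sin jt$ with $j$ odd and $3\le j\le2N+1$. Hence the solution of
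$$\lambda(Y''+Y)=b\sin t-\Psi,\qquad Y(\pi/2)=Y'(\pi/2)=0,\tag{14}$$
is a trigonometric polynomial with odd frequencies only. Variation of constants gives
$$\|Y'\|_\infty\le\lambda^{-1}\int_0^\pi|b\sin t-\Psi(t)|\,dt .$$
As $N\to\infty$, we have $c_N\to1$, and this integral tends to zero uniformly for $0\le b\le b^*$. Fix $N$ with $c_N\le1+\eta$ and $\frac\pi2\|Y'\|_\infty\le\eta$.

*Step 3: the cycle.* Let $m$ be an even integer nearest to $\pi/\sqrt{\lambda s}$. Put $\theta=\pi/m$ and $\lambda_s=\theta^2/s=\lambda+\mathcal O(\theta)$, and let
$$Z(t)=\cos t+\theta Y(t).$$
Define real trigonometric polynomials $X$ and $G$ by
$$Z(t)=X(t)+\beta\big(X(t)-X(t-\theta)\big),$$
$$sG(t)=X(t)+\alpha\big(X(t)-X(t-\theta)\big)-X(t+\theta).$$
The first equation is solvable because $1+\beta(1-e^{-ij\theta})$ has real part at least $1$. The map $Z\mapsto G$ multiplies $e^{ijt}$, for $|j|\le2N+1$, by
$$\frac{s^{-1}(2-2\cos j\theta)-a(1-e^{-ij\theta})}{1+\beta(1-e^{-ij\theta})}=\lambda_sj^2-ij\theta(a+\beta\lambda j^2)+\mathcal O(\theta^2).$$
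Thus $G=\lambda_s\cos t+\theta b\sin t-\theta\lambda Y''+\mathcal O(\theta^2)$, coefficient by coefficient. By (14),
$$G=\lambda_sZ+\theta\Psi+\theta^2P,\tag{15}$$
where $P$ is a trigonometric polynomial of degree at most $2N+1$ with bounded coefficients.

Set $t_k=(k+\phi)\theta$ and $\bar x_k=X(t_k)$. All frequencies are odd, so $\bar x_{k+m}=-\bar x_k$. Moreover, $\bar z_k=Z(t_k)$ and $\bar g_k=G(t_k)$.

*Step 4: the first condition in (12).* Both $Y$ and $\Psi$ vanish at the zeros of the cosine, so $|Y(t)|+|\Psi(t)|=\mathcal O(|\cos t|)$. Since $m$ is even, these zeros lie in $\theta\mathbb Z$, and therefore $|\cos t_k|\ge2\phi\theta/\pi$. Consequently, for small $\theta$,
$$\bar z_k=(1+\mathcal O(\theta))\cos t_k\ne0,\qquad\bar g_k/\bar z_k=\lambda+\mathcal O(\theta)\in(\gamma,\gamma').$$

*Step 5: the second condition in (12).* Let $j\not\equiv k\pmod{2m}$, and put $\sigma=(t_j+t_k)/2$ and $\delta=(t_j-t_k)/2$. Then $\sin\delta\ne0$. Adding a multiple of $2m$ to $j$, we may assume $|\sigma|\le\pi/2$. The number $\omega=\sigma/\theta$ lies in $\phi+\frac12\mathbb Z$, so either $\omega\ge\phi$ or $\omega\le-(\frac12-\phi)$.

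For a smooth $2\pi$-periodic function $U$, write
$$U[\sigma]=\frac{U(\sigma+\delta)-U(\sigma-\delta)}{2\sin\delta}.$$
Since $\operatorname{dist}(\delta,\pi\mathbb Z)\le\frac\pi2|\sin\delta|$, we have $|U[\sigma]|\le\frac\pi2\|U'\|_\infty$. Applying this to $Y$, $P$ and $\Psi'$ gives
$$|Y[\sigma]|\le\eta,\qquad P[\sigma]=\mathcal O(1),\qquad\Psi[\sigma]=\Psi[0]+\mathcal O(|\sigma|).$$
Also, $\Psi[0]=\Psi(\delta)/\sin\delta\in[0,(1+\eta)b^*]$.

Now $Z[\sigma]=-\theta J$, where $J=\theta^{-1}\sin\sigma-Y[\sigma]$. We have $|J|\ge\frac2\pi|\omega|-\eta\ge|\omega|/\pi$, so $\bar z_j\ne\bar z_k$. For small $\theta$, monotonicity of the sine also gives
$$J\ge\phi-2\eta\qquad\text{or}\qquad J\le-(\tfrac12-\phi-2\eta).$$
By (15),
$$\frac{\bar g_j-\bar g_k}{\bar z_j-\bar z_k}=\lambda_s-\frac{\Psi[0]+\mathcal O(\theta|\omega|)}J=\lambda-\frac{\Psi[0]}J+\mathcal O(\theta).$$
By (13), $\lambda-\Psi[0]/J$ lies in a fixed compact subinterval of $(-L,L)$. This proves (12) for small $s$. $\square$

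We next realize a cycle by a smooth function, allowing variable coefficients. We assume
$$\alpha_k>0,\quad0\le sL\beta_k\le\alpha_k\quad(k\ge1),\qquad(\alpha_k,\beta_k)\to(\alpha,\beta)\ne(1,0),\quad0<\alpha\le1.\tag{H}$$
Prescribing a common curvature at the nodes to make the cycle attracting follows [12]. In [14], a start at rest is obtained by adding a coordinate. We use a winding argument instead, which stays in dimension one.

**Lemma 4.2.** Let $0<s\le1/L$, assume (H), and let $(\bar x_k)$ be an admissible cycle. Suppose that some $\lambda\in(\gamma,\gamma')$ satisfies
$$\big(1+\alpha-s\lambda(1+\beta)\big)^2<4(\alpha-s\lambda\beta).\tag{16}$$
Then there is an even $C^\infty$ function $f\in\mathcal Q^1_{\gamma,L}$, with $\gamma\le f'(z)/z\le\gamma'$ for $z\ne0$, on which (IAA) has the following properties.

(i) For a nonempty open set of pairs $(x_0,x_1)$, we have $x_k-\bar x_k\to0$.

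(ii) For some $x_0=x_1$, we have $\liminf_k(|x_k|+|x_{k-1}|)>0$, and $(x_k)$ does not converge.

*Proof. Step 1: interpolation.* Take the points $(0,0)$, $(\bar z_k,\bar g_k)$ and $\pm(R_0,\lambda R_0)$, with $R_0$ large. Draw equally short segments of slope $\lambda$ centered at these points, join consecutive segments linearly, and continue by $\lambda z$ beyond $\pm R_0$. By (12), if the segments are short enough, all slopes lie in $(-L,L)$ and the graph stays between the lines of slopes $\gamma$ and $\gamma'$.

Convolution with a narrow even mollifier gives an odd $g\in C^\infty$ such that:

- $\sup|g'|<L$ and $\gamma\le g(z)/z\le\gamma'$;
- $g(z)=\bar g_k+\lambda(z-\bar z_k)$ near each $\bar z_k$;
- $g(z)=\lambda z$ near $0$ and for $|z|\ge R_0$.

In the variable $w=(x,d)=(x_k,x_k-x_{k-1})$, one step of (IAA) with $f'=g$ is
$$F_k(w)=(x+d',d'),\qquad d'=\alpha_kd-sg(x+\beta_kd).$$
By (H), $\partial d'/\partial d\ge\alpha_k-s\beta_k\sup|g'|>0$, so $F_k$ is a diffeomorphism of the plane. Moreover, $F_k(w)=M_k(c)w$ for some $c\in[\gamma,\gamma']$ depending on $w$, where
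$$M_k(c)=\begin{pmatrix}1-sc&\alpha_k-sc\beta_k\\-sc&\alpha_k-sc\beta_k\end{pmatrix}.$$
These matrices and their limits $M(c)$ have positive trace and determinant. Their inverses are therefore uniformly bounded. They have no eigenvalue in $(-\infty,0]$, so for $w\ne0$ the segment from $w$ to $F_k(w)$ avoids the origin.

By (16) and (H), $M(\lambda)$ has eigenvalues $\rho_0e^{\pm i\vartheta(\lambda)}$, with $0<\vartheta(\lambda)<\pi$ and $\rho_0^2=\alpha-s\lambda\beta<1$. We measure the norm $|w|$ and angles in linear coordinates in which $M(\lambda)$ is $\rho_0$ times a rotation.

*Step 2: attraction.* Let $\bar w_k\ne0$ be the states of the cycle. For small $r>0$ and large $k$, the local form of $g$ gives
$$|F_k(w)-\bar w_{k+1}|\le\rho_0|w-\bar w_k|+o(1)\qquad\text{uniformly for }|w-\bar w_k|\le r .$$
The same estimate holds with the zero sequence in place of $(\bar w_k)$. Take $2r<\min_k|\bar w_k|$. From some index $k_0$ on, the disc $U=\{|w|<r\}$ is invariant. Likewise, an orbit within distance $r$ of $(\bar w_k)$ stays within that distance and is asymptotic to the cycle. Pulling back by $F_1,\dots,F_{k_0-1}$ proves (i).

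*Step 3: nonconvergent orbits from far away.* For every $\varrho>|\bar w_{k_0}|$, some orbit $(w_k)_{k\ge k_0}$ with $|w_{k_0}|=\varrho$ never enters $U$.

Suppose otherwise. By compactness and the invariance of $U$, one composition $F_k\circ\dots\circ F_{k_0}$ maps the whole circle $|w|=\varrho$ into $U$. This composition is an open map, so its norm attains its maximum over the disc $|w|\le\varrho$ on the circle. It then maps $\bar w_{k_0}$ into $U$, contrary to Step 2.

*Step 4: changing $g$ far from the origin.* The function $(\operatorname{tr}M(c))^2/\det M(c)$ is rational and nonconstant. Hence there are $\lambda'\in(\gamma,\gamma')$ arbitrarily close to $\lambda$ for which $M(\lambda')$ has nonreal eigenvalues with argument $\vartheta(\lambda')\ne\vartheta(\lambda)$.

Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, $\chi=0$ on $[-1,1]$, and $\chi'=1$ outside $[-2,2]$. For $R\ge R_0$ and $\tau\in[0,1]$, put
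$$g_\tau(z)=g(z)+\tau(\lambda'-\lambda)R\,\chi(z/R),$$
and denote the corresponding maps by $F_{k,\tau}$. Each $g_\tau$ satisfies the first property listed in Step 1 and equals $g$ on $[-R,R]$. Thus (i), and the properties of $F_k$ established in Step 1, hold for every $\tau$.

Since $g(z)-\lambda z$ is bounded, $F_{k,\tau}(w)=M_k(c)w+\mathcal O(1)$ with $c$ between $\lambda$ and $\lambda'$, uniformly in $R$ and $\tau$. Fix $\lambda'$ close enough to $\lambda$, and enlarge $k_0$. Then there are $\rho<1$, $r_1>0$ and $C\ge1$, independent of $R$ and $\tau$, such that
$$C^{-1}|w|\le|F_{k,\tau}(w)|\le\rho\max\{|w|,r_1\}\qquad(k\ge k_0).\tag{17}$$
Fix $R$ so large that $|x+\beta_kd|\le R$ for all $k$ whenever $|w|\le Cr_1$.

Take an orbit from Step 3 with $\varrho>r_1$, and let $K$ be the last index with $|w_K|>r_1$. By (17), $K$ is finite, $K\to\infty$ as $\varrho\to\infty$, and $|w_k|\le Cr_1$ for $k\ge K$. Therefore $(w_k)_{k\ge K}$ is an orbit for every $g_\tau$.

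Extend it backwards under $F_{k,\tau}$ to states $w^\tau_1,\dots,w^\tau_K=w_K$. These depend continuously on $\tau$, and (17) gives
$$|w_k^\tau|\ge\rho^{-(K-k)}r_1\qquad(k_0\le k\le K).\tag{18}$$

*Step 5: winding.* The polygonal path $w_1^\tau,\dots,w_K^\tau$ avoids the origin. The total angle $\Theta(\tau)$ that it sweeps around the origin is thus continuous in $\tau$.

Put $\lambda_0=\lambda$ and $\lambda_1=\lambda'$. For $\tau\in\{0,1\}$, the function $g_\tau(z)-\lambda_\tau z$ is bounded. By (18), for $k_0\le k<K$,
$$\frac{|w^\tau_{k+1}-M(\lambda_\tau)w_k^\tau|}{|w_k^\tau|}=\mathcal O\big(|\alpha_k-\alpha|+|\beta_k-\beta|+\rho^{K-k}\big).$$
These errors sum to $o(K)$. In coordinates where $M(\lambda_\tau)$ is a multiple of a rotation, the swept angle therefore has absolute value $K\vartheta(\lambda_\tau)+o(K)$. A linear change of coordinates maps half-turns to half-turns, so it alters this absolute value by at most $\pi$. Hence
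$$|\Theta(1)-\Theta(0)|\ge K|\vartheta(\lambda')-\vartheta(\lambda)|-o(K)>\pi$$
when $\varrho$ is large.

The endpoint $w_K$ does not depend on $\tau$. The argument of $w_1^\tau$ thus covers an interval longer than $\pi$, and for some $\tau$ the state $w_1^\tau$ lies on the line $d=0$. This orbit starts at rest and avoids $U$ from time $K$ on. If $(x_k)$ converged, its limit would be the only zero of $g_\tau$, namely $0$, which is impossible. By Lemma 2.3, $f(x)=\int_0^{|x|}g_\tau$ has all the stated properties. $\square$

**Theorem 4.2.** Let $0<\gamma<L$ and $0<\varepsilon<L-\gamma$. There is $s_0=s_0(\gamma,L,\varepsilon)>0$ with the following property. Suppose that $0<s\le s_0$, that (H) holds, and that $\mathcal D_\gamma\le-\varepsilon$. Then there is an even $C^\infty$ function $f\in\mathcal Q^1_{\gamma,L}$, with
$$\gamma\le f'(z)/z\le\gamma+\varepsilon\qquad(z\ne0),\tag{19}$$
such that (IAA) approaches a nonconstant periodic sequence from a nonempty open set of pairs $(x_0,x_1)$, and fails to converge from some $x_0=x_1$. For every $n$, a nonconvergent run from rest also exists for the symmetric function $f(\|\cdot\|)\in\mathcal Q^n_{\gamma,L}$.

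*Proof.* Take the cycle and the numbers $\lambda,b$ from Lemma 4.1 and its proof. The left side of (16) minus its right side equals $-4s\lambda+s^2(\lambda+b)^2$, which is negative for small $s$. Thus Lemma 4.2 applies once $s_0\le1/L$ is small enough. The last claim follows from Lemma 2.3, because lines through the origin are invariant for a radial function. $\square$

**Corollary 4.1.** Let $0<\gamma<L$. Consider Nesterov's method, $\alpha_k=\beta_k\to1$, with $\alpha_k>0$ for $k\ge2$.

(i) If $L/\gamma<2+\sqrt5$, then for all sufficiently small $s$ it converges linearly on every $f\in\mathcal Q^1_{\gamma,L}$ and on every symmetric $f\in\mathcal Q^n_{\gamma,L}$. If $L/\gamma<1+\sqrt5/2$, the same holds on all of $\mathcal Q^n_{\gamma,L}$.

(ii) If $L/\gamma>2+\sqrt5$, then for all sufficiently small $s$ and every $n$ it fails to converge, from some $x_0=x_1$, on some radial $C^\infty$ function in $\mathcal Q^n_{\gamma,L}$.

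(iii) There is an absolute constant $Q_0$ such that, for $L/\gamma\ge Q_0$, the conclusion of (ii) holds for every $s\in(0,1/L]$.

*Proof.* For $\alpha=\beta=1$ we have $4L\mathcal D_\mu=\mu^2+4L\mu-L^2$. This is positive for $L/\mu<2+\sqrt5$ and negative for $L/\mu>2+\sqrt5$. Theorem 4.1 gives (i).

A run from rest does not depend on $\alpha_1$ and $\beta_1$, so we may take both equal to $1$. Then (H) holds for $s\le1/L$, and Theorem 4.2 gives (ii).

For (iii), let $s_0$ be the step bound in (ii) for $(\gamma,L)=(1,5)$, and put $Q_0=\max\{5,1/s_0\}$. If $s\le1/L$, then $s\gamma\le s_0$. Let $f\in\mathcal Q^n_{1,5}$ be a counterexample for the step size $s\gamma$. Then $\gamma f\in\mathcal Q^n_{\gamma,L}$ is one for the step size $s$. $\square$

**Remark 4.1.**

(i) Under vanishing damping, $\alpha=1$, the small-step critical extrapolation on the line is $\beta=\frac14\big(\frac L\gamma-\frac\gamma L\big)$. It grows linearly with the condition number, whereas $\beta=1$ suffices for strongly convex functions [11].

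(ii) The continuous-time results of [3, 5] assume $\langle\nabla f(x),x\rangle\ge\kappa f(x)$, which convex functions satisfy with $\kappa=1$. By (19), our counterexamples satisfy it with $\kappa=2\gamma/(\gamma+\varepsilon)$. This can be made arbitrarily close to the value $2$ of a quadratic. In particular, adding star-convexity does not prevent the failure.

(iii) The function in Theorem 4.2 depends on $s$ and on the coefficient sequences. The theorem therefore rules out step-size guarantees that are uniform over the class.

## 5 A numerical example

The following example uses the step size of [3, Theorem 4.1]. All computations are exact.

**Example 5.1.** Let $s=L=1$, $\alpha=\beta=1$ and $m=8$. Extend the row $\bar x_k$ below by $\bar x_{k+8}=-\bar x_k$. The other two rows follow from (11).

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\bar x_k$ | $-3$ | 14 | 30 | 45 | 51 | 46 | 36 | 21 |
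| $\bar z_k$ | 15 | 31 | 46 | 60 | 57 | 41 | 26 | 6 |
| $\bar g_k$ | 1 | 1 | 1 | 9 | 11 | 5 | 5 | 3 |

Order the origin and the points $(\bar z_k,\bar g_k)$ by their first coordinate. The successive slopes are
$$\tfrac12,\ -\tfrac29,\ \tfrac4{11},\ -\tfrac45,\ \tfrac25,\ -\tfrac45,\ \tfrac{10}{11},\ -\tfrac23 .$$
All lie in $(-1,1)$, and all ratios $\bar g_k/\bar z_k$ lie in $[\frac1{46},\frac12]$. The cycle is therefore admissible with $\gamma=\frac1{47}$ and $\gamma'=\frac35$. Condition (16) reads $(1-\lambda)^2<1-\lambda$ and holds for every $\lambda\in(0,1)$.

By Lemma 4.2, Nesterov's method with $s=1/L$ fails to converge from rest on a smooth function with $L/\gamma=47$.

The inequalities (12) and (16) are strict, so they persist for constant coefficients $\beta<\alpha<1$ close to $1$. Thus the parameter range of [3, Theorem 4.1] cannot be enlarged to all $0<\beta<\alpha<1$.

## 6 Conclusions

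For strongly quasiconvex functions with Lipschitz gradient, vanishing damping is harmless in the continuous system with a positive implicit Hessian coefficient. The discrete algorithm needs a definite amount of damping even at very small step sizes. In the small-step limit, this amount is given by $\mathcal D_\gamma=0$ on the line and for symmetric functions. For Nesterov's method, it corresponds to the condition number $2+\sqrt5$.

Some cases remain open. For nonsymmetric functions in dimension $n\ge2$, we have located the threshold only between $\mathcal D_\gamma=0$ and $\mathcal D_{\gamma/2}=0$. A proof of Lemma 3.1 with $\mu=\gamma$ in every dimension would close this gap. We have also not determined the behavior on the threshold itself, or the exact boundary at a fixed step size such as $s=1/L$.
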